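# Start-Distance Estimates Can Save Exponentially Many Trials in Deterministic Search: Setup and Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Furcy and Koenig proposed to speed up real-time search with successor-selection rules that use g-values, which are lower bounds on the distances from the start. We study how many trials such values can save. Our agent acts in an unknown, finite, deterministic, safely explorable state space. It learns the outcome of an action by executing it, keeps a map, and may plan between moves.

Suppose that the heuristic values are admissible and that the g-values strictly increase along some shortest path. We give a method that finds and certifies a shortest path in $w^{O(\log w)}\cdot O(\log N)$ trials. Here $N$ is the number of actions, and $w$ paths suffice to cover the g-increasing search graph at every f-threshold up to the optimal cost. Its selection rule also explores every deterministic finite-horizon problem that can be covered by $w$ episodes in at most $2w^{3\log w+4}$ episodes, whatever the horizon and the number of states.

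We then prove lower bounds for all methods that never certify a wrong path, including randomized ones. Without g-values, acyclic state spaces that $w$ paths cover can require $2^{\Omega(\sqrt w)}$ trials. On another family, exact g-values reduce the number of trials from $\Omega(\sqrt N)$ to $O(\log N)$. Even with increasing g-values, $\Omega(w^{1.32})$ trials can be necessary.

---

1. $s:=s_{start}$.
2. Consider the allowed untried actions whose tails can be reached from $s$ through tried actions.
 Let $x$ be one whose tail has the smallest g-value. **[SELECT]**
 Prefer smaller f-values among these, and break remaining ties arbitrarily. **[TB]**
3. If there is no such action, reach the goal by any means, record nothing on the way, and stop.
4. Walk through tried actions to the tail of $x$, execute $x$, and mark it as tried.
5. Set $s:=head(x)$ and go to 2.

*Figure 1: One trial of Smallest-g-First (SGF). With threshold $\theta$, an action $x$ is allowed iff it increases the g-value and $f(x)\le\theta$. Marks persist between trials.*

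---

## 1 Introduction

FALCONS (Furcy & Koenig 2000) differs from LRTA\* (Korf 1990) in that it selects successors with estimates of both start and goal distances. Its authors proved that it converges and observed that it can need far fewer trials. They suggested that other selection rules might speed up both real-time search and reinforcement learning. This raises two questions. How few trials can a selection rule guarantee? And do g-values allow savings that no method can obtain without them?

We use the selection rule SGF of Figure 1. It uses the f-values only to decide which actions are worth trying, and it uses the g-values to decide their order. We compare it with the *width* $w$ of the graph to be searched, which is the number of paths from the start needed to cover its actions. All logarithms have base two. Let
$$E(w)=2w^{3\log w+4}.$$
Under the assumptions of Section 3.3, we prove the following.

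- SGF executes all reachable allowed actions within $E(w)$ trials (Theorem 1). A search over thresholds then certifies a shortest path in $O(E(w^*)^2\log N)$ trials, provided that some shortest path increases the g-values. Here $w^*$ is the largest width at any threshold up to the optimal cost (Theorem 2).
- On some acyclic state spaces of width $w$, every correct uninformed method needs $2^{\Omega(\sqrt w)}$ trials, whereas increasing g-values allow $E(w)$ (Theorem 3).
- On a family with $w^*\le4$ and fixed admissible h-values, exact g-values allow $O(\log N)$ trials. Without them, every correct method needs $\Omega(\sqrt N)$ (Theorem 4).
- Even with increasing g-values, no correct method can guarantee $o(w^{1.32})$ trials (Theorem 5).

There are two limitations. We count trials, and SGF needs polynomial rather than constant time between moves. Also, we do not know whether $E(w)$ can be replaced by a polynomial.

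Earlier work mostly bounds travel rather than trials. Sturtevant and Bulitko (2011) learn start distances to reduce revisits in real-time search. For the exploration of strongly connected graphs, travel has been bounded in terms of the distance from being Eulerian (Deng & Papadimitriou 1990; Albers & Henzinger 2000; Fleischer & Trippen 2005) and the number of states (Foerster & Wattenhofer 2016).

Closest to our setting, Tirinzoni, Al-Marjani and Kaufmann (2022) use minimum path covers to analyze deterministic finite-horizon reinforcement learning. They assume known transitions and note that unknown ones can be learned in $N$ episodes. Corollary 1 replaces this bound by $\min(N,E(w))$. In that special case, SGF moves to a closest untried action, which is a classical exploration rule (Albers & Henzinger 2000; see also Koenig 1999).

Several proof ideas come from elsewhere. Lemma 3 fixes a maximum antichain and recurses on parts of half the width. This idea comes from the analysis of First-Fit on ladder-free posets by Kierstead and Smith (2013), presented also by Bosek *et al.* (2018), which gives a bound of the same order of growth. Our threshold search combines parametric search (Megiddo 1983) with doubling budgets, as in Helmert *et al.* (2019). Lemma 5 uses the shortcut argument of Dechter and Pearl (1985) and a product argument in the style of Nisan, Rudich and Saks (1999). All proofs below are self-contained.

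## 2 Setup

### 2.1 Domains and Heuristics

Our convergence theorem needs g-values that increase along some shortest path. This holds in three common situations.

In **finite-horizon** domains, the state includes the time step. A suitable positive multiple of the time step is an admissible g-value, and every action increases it.

In **acyclic** domains with a visible measure of progress, such as sequence alignment, that measure plays the same role.

In **arbitrary** domains, with or without cycles, the true start distances increase along every shortest path.

Small width does not make the standard methods fast. Consider a directed unit-cost corridor of $n$ states with zero h-values. After $t$ trials of LRTA\* or FALCONS, each h-value is the smaller of $t$ and the goal distance. The values therefore change for $n-1$ trials, although the width is one.

A map and unlimited planning do not remove the problem if the agent minimizes its estimated cost to go. Let two unit-cost actions $a_i,b_i$ lead from $v_{i-1}$ to $v_i$ for $1\le i\le m$. Let one action of cost $m+1$ lead from $v_m$ to the goal. Give $b_i$ the admissible estimate $2m+2-2i$, and give all other actions the estimate zero.

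Such an agent starts in $v_0$ and executes every $a_i$ in its first trial. Afterward it estimates the route through $b_i$ at $2m+1-i$, so each further trial tries only the last untried $b_i$. It needs $m+1$ trials to try $b_1$, which could be a shortcut. SGF with threshold $\infty$ tries all actions in two trials.

### 2.2 Trials and Runs

The agent recognizes states that it has visited. In its current state, it sees the g-value and the available actions. For each action, it sees the h-value and whether the action increases the g-value. It learns the head and cost of an action by executing it. The lookahead of FALCONS provides all of this information, so our upper bounds apply in its setting. Our lower bounds are for the sensing model just described.

A *trial* begins in $s_{start}$ and ends in $s_{goal}$. A *run* is a sequence of trials after which the agent *commits* to a path. A method is *correct* on a class of inputs if, on each of them, it commits to a path that is not shortest with probability zero. Step 3 of Figure 1 is always possible in a safely explorable state space: the agent can keep executing reachable actions that it has never executed until it reaches the goal or knows a path to it.

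Figure 2 shows our run. An action is *forward* if it increases the g-value. For a set $M$ of executed actions, **CHECK**$(M)$ computes a cheapest start–goal path in $M$. It commits to this path if its cost is at most $f(x)$ for every forward action $x\notin M$ whose tail can be reached from the start through $M$.

---

For $B=1,2,4,\dots$, set $lo:=-\infty$, $hi:=\infty$ and $M:=\emptyset$, declare all states unclassified, and repeat the following steps $B$ times.

1. **[MAIN]** Execute one trial of SGF with tried set $M$. In classified states, allow the forward actions with $f\le lo$. In unclassified states, allow all forward actions. Let $\pi$ be the path followed before Step 3 of Figure 1 applies.
2. **[TEST]** While some actions available in the states of $\pi$ have f-values strictly between $lo$ and $hi$, let $\theta$ be a median of these values. Execute $B$ trials of SGF with threshold $\theta$, starting from a separate, empty tried set.
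 - If an allowed untried action is still reachable from the start, set $hi:=\theta$.
 - Otherwise, apply CHECK to this tried set. If it does not commit, set $lo:=\theta$.
3. Cut $\pi$ just before its first action with $f>lo$, if there is one. Add only the actions of the remaining path to $M$, and declare its states classified.
4. Apply CHECK$(M)$.

*Figure 2: A run. It needs no knowledge of the width, the optimal cost or $N$.*

---

## 3 Theoretical Results

### 3.1 Definitions

An action $x$ leads from $tail(x)$ to $head(x)$ at cost $c(x)$. Parallel actions are permitted. The goal has no actions and differs from the start. We write $sd(s)$ and $gd(s)$ for the start and goal distances of $s$, and $C^*=gd(s_{start})$. The number of actions is $N\ge2$.

**D1** The heuristic values are *admissible* iff $0\le g(s)\le sd(s)$ for all states and $0\le h(x)\le c(x)+gd(head(x))$ for all actions. We set $f(x)=g(tail(x))+h(x)$. Admissibility implies $f(x)\le C^*$ on every shortest start–goal path.

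**D2** The graph $H_\theta$ consists of the forward actions with $f\le\theta$ that can be reached from the start through such actions. It is acyclic.

**D3** The *width* of an acyclic graph whose actions are all reachable from the start is the smallest number of paths from the start that together contain all its actions. We write $w^*$ for the largest width of $H_\theta$ over $\theta\le C^*$.

**D4** In an acyclic graph, $x$ *precedes* $y$ iff $head(x)$ reaches $tail(y)$, possibly by an empty path. An *antichain* is a set of actions none of which precedes another. The *interval* $[a,b]$ is the set of actions on paths from state $a$ to state $b$.

The remaining definitions serve the lower bounds.

**D5** A *gadget* has fixed states, each with a fixed nonempty list of actions, and a finite set of *wirings*. A wiring sends each action to a state of the gadget or to one of two exits, OUT and KEY. Exactly one action, the *needle*, leads to KEY, and every wiring is acyclic. The gadget has an entrance state IN and possibly a second entrance state BACK. A *pass* is a walk from an entrance to an exit.

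**D6** A gadget *resists $F$ passes* iff an adversary can reveal the heads of executed actions, consistently with some wiring, so that no agent executes the needle in its first $F$ passes. The agent may choose the entrance of each pass.

**D7** To *close* a gadget is to send its needle to BACK, or to OUT if it has no BACK.

### 3.2 Notation

**Completed paths.** In Lemmas 1–3 and Theorem 1, we fix a nonempty graph $H=H_\theta$ of width $w$. We add a virtual sink $t$ with $g(t)=\infty$, and a virtual tried action to $t$ from each state that has no action in $H$.

When Step 3 of Figure 1 applies, all actions of $H$ that can be reached from $s$ have been tried. For the analysis, we replace the rest of the trial by any path from $s$ to $t$. Each trial is thus a path from $s_{start}$ to $t$.

**Productive trials.** An action is *new* in the trial that marks it as tried. A trial is *productive in $[a,b]$* if it visits $a$, later visits $b$, and executes a new action between these visits.

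Consider any interval and any moment between trials at which the untried actions of the interval contain no antichain of size greater than $k$. Let $P(k)$ be the largest possible number of later trials that are productive in that interval, over all such intervals, moments and executions on $H$. The function $P$ is finite and nondecreasing, and $P(0)=0$.

### 3.3 Assumptions

**A1** The state space is finite and deterministic.

**A2** The state space is safely explorable: the goal can be reached from every state.

**A3** Action costs are positive real numbers.

**A4** The heuristic values are admissible.

**A5** Some shortest start–goal path consists of forward actions.

Theorem 1 uses only A1–2. Theorem 2 uses A1–5. Every state space in our lower bounds satisfies A1–4. We never assume consistency, and the heuristic values are never updated.

### 3.4 Proofs

Lemmas 1–3 lead to the bound on exploration (Theorem 1). Lemma 4 then gives convergence to a shortest path (Theorem 2). Lemma 5 turns gadgets into hard state spaces. The last three theorems show what is lost without g-values and what remains impossible with them.

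**Lemma 1**

*In $H$ with its virtual sink, the following statements hold.*

1. *Every antichain has at most $w$ actions.*
2. *At most $w$ actions leave a set of states that is closed under predecessors.*
3. *At most $w$ actions enter a set of states that is closed under successors.*

**Proof:** Extend the $w$ covering paths to $t$. They then also cover the virtual actions, because some covering path ends in each state without actions. A single path contains at most one action of an antichain. It leaves a predecessor-closed set at most once and enters a successor-closed set at most once. ■

**Lemma 2**

*Suppose that a trial of SGF visits $a$ and later $b$. If $[a,b]$ contains an untried action when the trial visits $a$, then the trial is productive in $[a,b]$.*

**Proof:** Take a path from $a$ to $b$ that contains an untried action, and let $y$ be its first untried action. Then $tail(y)$ can be reached from $a$ through tried actions, and $g(tail(y))<g(b)$.

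Consider the last execution of SELECT before the trial leaves $a$. From the state in which it took place, $a$ can be reached through tried actions. Thus $y$ was a candidate, and SELECT chose an action $x$ with
$$g(tail(x))\le g(tail(y))<g(b).$$
The trial executes $x$ after arriving in $a$. Since the g-values increase along the trial, it executes $x$ before arriving in $b$. ■

**Lemma 3**

*For all $k\ge1$,*
$$P(k)\le P(k-1)+3w+1+2w^2P(\lfloor k/2\rfloor).\tag{1}$$

**Proof:** Fix an interval $[a,b]$ and a moment as in the definition of $P(k)$. Let $U$ be the set of actions in the interval that are untried at that moment. Suppose that, after $L$ more productive trials, some antichain $\Lambda\subseteq U$ of size $k$ is still entirely untried. We show that
$$L\le 3w+2w^2P(\lfloor k/2\rfloor).\tag{2}$$
This implies (1), since after one more productive trial than this bound, no untried antichain of size $k$ remains.

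For a state $v$, define
$$up(v)=\{\lambda\in\Lambda: v\text{ reaches }tail(\lambda)\},\qquad down(v)=\{\lambda\in\Lambda: head(\lambda)\text{ reaches }v\}.$$
At most one of these sets is nonempty, since $\Lambda$ is an antichain and the graph is acyclic. Let
$$S_1=\{v:|up(v)|>k/2\},\qquad S_2=\{v:up(v)\ne\emptyset\},\qquad S_3=\{v:|down(v)|>k/2\}.$$
The sets $S_1\subseteq S_2$ are closed under predecessors. The set $S_3$ is closed under successors and disjoint from $S_2$. Moreover, $a\in S_1$ and $b\in S_3$.

Consider one of the $L$ trials. Between $a$ and $b$, it leaves $S_1$ by an action $x$, leaves $S_2$ by an action $y$, and enters $S_3$ by an action $z$. These occur in this order, although some may coincide.

Both $up(tail(x))$ and $down(head(z))$ contain more than half of $\Lambda$, so they share an element. This element is an untried action in $[tail(x),head(z)]$. By Lemma 2, the trial executes a new action in that interval. We distinguish three cases.

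*Case (i): The new action is $x$, $y$ or $z$.*

By Lemma 1, there are at most $3w$ such actions. Each is new only once, so this case accounts for at most $3w$ trials.

*Case (ii): The new action lies strictly between $x$ and $y$.*

The trial is productive in $J=[head(x),tail(y)]\subseteq[a,b]$. Let $Z$ be an antichain in $J\cap U$.

Both ends of each action of $Z$ lie in $S_2$. Hence such an action is not in $\Lambda$, and no element of $\Lambda$ precedes it. If it precedes some $\lambda\in\Lambda$, then $\lambda\in up(head(x))$. Therefore
$$Z\cup\bigl(\Lambda\setminus up(head(x))\bigr)$$
is an antichain in $U$, and the union is disjoint. Its size is at most $k$, so $|Z|\le|up(head(x))|\le k/2$.

Thus at most $P(\lfloor k/2\rfloor)$ of the trials are productive in $J$. By Lemma 1, there are at most $w^2$ pairs $(x,y)$. This case accounts for at most $w^2P(\lfloor k/2\rfloor)$ trials.

*Case (iii): The new action lies strictly between $y$ and $z$.*

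The trial is productive in $J=[head(y),tail(z)]\subseteq[a,b]$. Again let $Z$ be an antichain in $J\cap U$.

Both ends of each action of $Z$ lie outside $S_2$. Hence such an action is not in $\Lambda$ and precedes no element of $\Lambda$. If some $\lambda\in\Lambda$ precedes it, then $\lambda\in down(tail(z))$. As before, $|Z|\le|down(tail(z))|\le k/2$.

There are at most $w^2$ pairs $(y,z)$, so this case also accounts for at most $w^2P(\lfloor k/2\rfloor)$ trials.

The three cases together give (2). ■

**Theorem 1 (Exploration)**

*Under A1–2, if $H_\theta$ has width $w\ge1$, then SGF with threshold $\theta$ executes all actions of $H_\theta$ within $E(w)=2w^{3\log w+4}$ trials, however ties are broken.*

**Proof:** If $w=1$, then $H_\theta$ is a path and one trial suffices. Let $w\ge2$, so that $3w+2\le2w^2$. Summing (1) and using the monotonicity of $P$ gives, for $1\le k\le w$,
$$P(k)+1\le k\bigl(3w+2+2w^2P(\lfloor k/2\rfloor)\bigr)\le2w^3\bigl(P(\lfloor k/2\rfloor)+1\bigr).$$
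After $\lfloor\log w\rfloor+1$ halvings, the argument $w$ becomes zero. Hence
$$P(w)\le(2w^3)^{1+\log w}=E(w).$$

By Lemma 2, every trial is productive in $[s_{start},t]$ as long as an untried action remains. By Lemma 1(1), there are at most $P(w)$ such trials. ■

**Corollary 1**

*Consider a finite deterministic decision process with a finite horizon and a fixed initial state. Suppose that $w$ episodes suffice to execute every reachable stage–state–action triple when the transitions are known. Then $\min(N,E(w))$ episodes suffice when they are unknown, where $N$ is the number of these triples.*

**Proof:** Use stage–state pairs as states, the stage as the g-value, and $\theta=\infty$. Theorem 1 gives the bound $E(w)$. The bound $N$ holds because every episode executes a new action until none remains. ■

**Lemma 4**

*Under A1–5, CHECK commits only to shortest paths. It commits if $M=H_\theta$ for some $\theta\ge C^*$.*

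**Proof:** Let $\pi^*$ be a forward shortest path. If it lies in $M$, then the cheapest path in $M$ costs $C^*$. Otherwise, its first action $x$ outside $M$ is among the actions that CHECK considers, and $f(x)\le C^*$. In both cases, a committed path costs at most $C^*$.

If $M=H_\theta$ with $\theta\ge C^*$, then $\pi^*$ lies in $M$. Every action that CHECK considers has $f>\theta\ge C^*$, so it commits. ■

**Theorem 2 (Convergence to a shortest path)**

*Under A1–5, the run of Figure 2 commits to a shortest path after $O(E(w^*)^2\log N)$ trials.*

**Proof:** Any committed path is shortest by Lemma 4. Each execution of Step 2 tests at most $\log N+1$ thresholds. A budget $B$ therefore uses at most $B+B^2(\log N+1)$ trials. Since the budgets double, it suffices to show that the run commits during any budget $B\ge E(w^*)$ that it reaches.

Assume that it does not. By Theorem 1, a test with $\theta\le C^*$ executes all of $H_\theta$, so it does not set $hi$. By Lemma 4, a test with $\theta\ge C^*$ does not set $lo$. Throughout this budget, therefore,
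$$lo<C^*<hi.\tag{3}$$
No action of a classified state has an f-value strictly between $lo$ and $hi$. For these actions, (3) shows that $f\le lo$ is equivalent to $f\le C^*$. After Step 2, the same holds in all states of $\pi$.

We claim that the paths retained in Step 3 are successive trials of SGF with threshold $C^*$. Assume this for the earlier paths, and consider a selection in the current MAIN trial.

*Case (i): The current state is classified.*

The actions marked earlier in this trial cannot be reached again, since all of them are forward. Every state that can be reached through $M$ is classified. The candidates are thus exactly those of SGF with threshold $C^*$.

*Case (ii): The current state is unclassified.*

No tried action leaves this state. If it has no forward action, both methods stop selecting. Otherwise, by TB, MAIN selects a forward action $x$ with the smallest f-value. If $f(x)\le C^*$, then this is a valid selection for SGF with threshold $C^*$. If $f(x)>C^*$, then SGF with that threshold stops selecting here, and this is where Step 3 cuts $\pi$.

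This proves the claim. By Theorem 1, $M=H_{C^*}$ after at most $B$ repetitions. CHECK then commits by Lemma 4, a contradiction. ■

We now turn to the lower bounds. They place no limit on memory or computation.

**Lemma 5**

*Suppose that a gadget resists $F$ passes. Suppose also that, under every wiring, its closed version is acyclic and covered by $w$ paths from IN to OUT.*

1. *Let a method be correct on all safely explorable acyclic unit-cost state spaces with $g=h=0$. On one such state space of width at most $w$, it commits within $F$ trials with probability at most $1/2$.*
2. *If one topological order fits all wirings of the closed gadget, then the same holds with $g=0$ replaced by admissible g-values that every action increases.*

**Proof:** Connect $K$ closed copies in series, with $n_0$ states in total, and start in the first IN. Connect the last OUT to the goal by a corridor of $n_0+1$ actions. The width is at most $w$. For part 2, let the g-values increase from $0$ to $1$ along the common topological order. They are admissible and reveal nothing about the wirings.

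*The method must execute every needle before it commits.* Otherwise, some action $x$ in the copies is unexecuted although its tail has been visited. Redirect $x$ to the goal. The new state space belongs to the same class and produces the same observations. Its optimal cost is at most $n_0$, whereas the original optimal cost exceeds $n_0$. No path is shortest in both, so committing with positive probability would contradict correctness.

*The method is unlikely to execute every needle in $F$ trials.* Choose the wirings independently and uniformly. Fix the random choices of the method, and tell it whenever it executes a needle.

Let $v_i$ be the largest probability, over all ways to continue, that the needle of copy $i$ is executed within its first $F$ passes, given the observations made in that copy. Every deterministic strategy fails on at least one wiring, because the gadget resists $F$ passes. Initially, therefore, $v_i\le p$ for some $p<1$ that does not depend on $K$.

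The wirings remain independent given the observations. An action in copy $i$ changes only $v_i$. By the definition of $v_i$, it does not increase this value in conditional expectation. Hence $\prod_i v_i$ is a supermartingale.

Each trial enters each copy once. If all needles have been executed after $F$ trials, then the product equals one. This event thus has probability at most $p^K$, which is at most $1/2$ for large $K$. Averaging over the random choices of the method gives a fixed choice of wirings with the same bound. ■

A *$(k,r)$-gadget*, for $k,r\ge1$, has both entrances and satisfies two conditions under every wiring:

- The needle cannot be reached from BACK.
- The actions are covered by one path from IN to KEY, $k$ paths from IN to OUT, and $r$ paths from BACK to OUT.

Its closed version is acyclic. It is covered by $k+r$ paths from IN to OUT, obtained by placing the needle path in front of each of the $r$ paths from BACK. In all covers, paths may be repeated.

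**Lemma 6**

*If some $(k,r)$-gadget resists $F$ passes, then some $(k+1,\,k+r+1)$-gadget resists at least $3F/2$ passes.*

**Proof:** Take four independently wired copies $X_1,X_2,Y_1,Y_2$ and three new states IN, BACK and $z$. The following connections are fixed.

| From | To |
|---|---|
| new IN (two actions) | IN of $X_1$ and IN of $X_2$ |
| new BACK (two actions) | BACK of $X_1$ and BACK of $X_2$ |
| OUT of $X_1$ | IN of $Y_1$ |
| OUT of $X_2$ | $z$ |
| $z$ (two actions) | IN of $Y_2$ and BACK of $Y_1$ |
| OUT of $Y_1$ | BACK of $Y_2$ |
| OUT of $Y_2$ | new OUT |

A wiring also chooses a *true* index $i\in\{1,2\}$. The other index $j$ is the *decoy*. The needle of $X_i$ is the new needle. The needle of $Y_i$ leads to IN of $X_j$. The copies $X_j$ and $Y_j$ are closed.

*Acyclicity.* Call the states of a copy that can reach its needle its *front*, and call the other states its *rear*. IN lies in the front and BACK lies in the rear. No action leads from the rear to the front. Place the two new entrances first, followed by these blocks:
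$$i=1:\quad X_1,\ \text{front of }Y_1,\ X_2,\ z,\ \text{rear of }Y_1,\ Y_2;$$
$$i=2:\quad X_2,\ z,\ \text{front of }Y_2,\ X_1,\ Y_1,\ \text{rear of }Y_2.$$
Each block is acyclic, and every action between blocks leads to a later block.

Only the new entrances lead into $X_i$, and the new BACK leads to its rear. Thus the new needle cannot be reached from the new BACK.

*Cover.* Cover $X_i$ with its needle path, $k$ more paths from the new IN, and $k+r$ paths from the new BACK. Then $2k+r$ paths leave $X_i$ through OUT. Send one additional path from each new entrance into $X_j$. It remains to continue these paths to the new OUT so that they cover everything else.

*Case (i): $i=1$.*

The $2k+r$ paths enter $Y_1$ at IN. Send $k$ of them along its covering paths to OUT. Send the other $k+r$ through its needle, and let them cover the closed copy $X_2$.

Now $k+r+2$ paths arrive in $z$. Send $r$ of them to BACK of $Y_1$, which completes its cover. Send the other $k+2$ to IN of $Y_2$. The copy $Y_2$ also receives $k+r$ paths at BACK, so it can be covered.

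*Case (ii): $i=2$.*

The $2k+r$ paths arrive in $z$. Send one to BACK of $Y_1$ and the others to IN of $Y_2$. Of these, send $k$ along its covering paths to OUT and $k+r-1\ge1$ through its needle.

Together with the additional path from the new IN, $k+r$ paths enter $X_1$ at IN. They cover the closed copy $X_1$ and then the closed copy $Y_1$. They then enter $Y_2$ at BACK and complete its cover.

In both cases we have used one needle path, $k+1$ paths from IN to OUT, and $k+r+1$ paths from BACK to OUT.

*Resistance.* Let $d=\lfloor F/2\rfloor+1$. The first action of every pass chooses $X_1$ or $X_2$. The adversary runs the four adversaries of the copies until one of $X_1,X_2$ is chosen for the $d$-th time.

At most $2(d-1)\le F$ passes precede this moment, and each enters each copy at most once. Hence no needle has been executed. Only the heads of needles depend on the true index, so the adversary can now declare the chosen copy to be the decoy. It fixes consistent wirings for $X_j,Y_1,Y_2$ and continues to run the adversary of $X_i$.

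A pass that chooses $X_j$ never enters $X_i$. Therefore at most $F$ of the first $F+d$ passes enter $X_i$, and none of them executes the new needle. Finally, $F+d\ge3F/2$. ■

**Theorem 3 (The value of increasing g-values)**

*Let $w\ge2$, and let a possibly randomized method be correct on all safely explorable acyclic unit-cost state spaces with $g=h=0$. On one such state space of width at most $w$, it needs more than*
$$(3/2)^{\sqrt{2w}-4}$$
*trials with probability at least $1/2$. The same state space has admissible g-values with which SGF and CHECK certify a shortest path within $E(w)$ trials.*

**Proof:** Begin with two states. IN has two actions, one to OUT and one to KEY, and the wiring decides which is which. BACK has one action to OUT. This is a $(1,1)$-gadget that resists one pass.

By Lemma 6 and induction, there is a $(k,k(k+1)/2)$-gadget that resists at least $(3/2)^{k-1}$ passes. Its closed version is covered by $k(k+3)/2$ paths.

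Choose the largest $k$ with $k(k+3)/2\le w$. Then $(k+1)(k+4)>2w$, so $k>\sqrt{2w}-5/2$. Lemma 5(1) gives the lower bound.

For the last claim, let the g-values increase from $0$ to $1$ along a topological order. Apply Theorem 1 with $\theta=\infty$, and then Lemma 4. ■

Theorem 3 uses only the order of the g-values. The next theorem shows that their magnitudes matter as well, even when the agent already knows a topological order.

**Theorem 4 (The value of exact g-values)**

*For each $m\ge25$, there is a family of safely explorable acyclic state spaces with $N=\Theta(m)$ actions, a common topological order and common admissible h-values, with the following properties.*

1. *With $g=sd$, the run of Figure 2 commits after $O(\log N)$ trials on every member.*
2. *With $g=0$, every possibly randomized method that is correct on the family needs more than $\lfloor\sqrt m/5\rfloor$ trials with probability at least $1/4$ on some member.*

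**Proof:** Stage 1 consists of the start state. Each stage $i=2,\dots,m$ consists of two states, and a hub $u_i$ has an action of cost 2 to each of them. A last hub $u_{m+1}$ has an action of cost 2 to the goal. Each state of stage $i$ has a *safe* action of cost 2 to $u_{i+1}$ and two *probes*, numbered 1 and 2.

A member of the family chooses a *near* state $r_i$ and a number $\sigma_i\in\{1,2\}$ in each stage. The other state of the stage, if any, is *far*. Let $r_{m+1}$ be the goal.

- Probe $\sigma_i$ of $r_i$ is the *shortcut*. It leads to $r_{i+1}$ at cost 3.
- The other probe of $r_i$ leads to $u_{i+1}$ at cost 2.
- Both probes of a far state lead to the goal at cost $3m+1$.

The shortcuts form the only shortest path, and $C^*=3m$. Give all probes of stage $i$ the h-value $3(m-i+1)$, and give all other actions the h-value zero. These values are admissible, since advancing one stage costs at least 3 and a far probe costs more than $3m$.

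*1.* The start distances of $u_i$, of $r_i$ and of the far state of stage $i$ are $3i-4$, $3i-3$ and $3i-2$. Thus every action is forward. Near probes have $f=3m$, far probes have $f=3m+1$, and every other action $x$ has $f(x)=sd(tail(x))<3m$.

Two paths cover the actions that are not probes, one through the near states and one through the far states. Their prefixes cover $H_\theta$ for every $\theta<3m$. Two more paths cover the near probes. Hence $w^*\le4$, and Theorem 2 applies.

*2.* Choose the near states and the numbers $\sigma_i$ independently and uniformly. Let $T=\lfloor\sqrt m/5\rfloor$.

A stage is *opened* when one of its probes is first executed. A correct method must open every stage before it commits. Otherwise, changing $\sigma_i$ in an unopened stage would change the shortest path without changing the observations.

Call an opened stage $i$ a *miss* if its first executed probe does not have number $\sigma_i$. Given the past, each opening is a miss with probability $1/2$. The probability that all stages are opened with fewer than $m/2$ misses is therefore at most $1/2$.

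Call stage $i\ge2$ a *guess* if it is opened before the shortcut of stage $i-1$ has been executed. At that moment, $r_i$ is still uniform given the past. A guess thus executes a far probe, and ends the trial, with probability $1/2$. If $G$ counts the guesses in the first $T$ trials, then $\mathbb E[G]\le2T$. Hence $\Pr(G>8T)\le1/4$.

Suppose that all stages are opened within $T$ trials. Start a new block of consecutive stages at stage 1 and at each guess. Within a block, stage $i+1$ is opened after the shortcut of stage $i$ has been executed. If stage $i$ is a miss, this happens in a strictly later trial than the opening of stage $i$, because a trial executes at most one probe per stage. Each of the $G+1$ blocks therefore contains at most $T$ misses.

If $G\le8T$, the number of misses is at most $T(8T+1)\le9T^2<m/2$. Consequently, all stages are opened within $T$ trials with probability at most $1/4+1/2$. Some member of the family satisfies the same bound. ■

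**Theorem 5 (A limit with increasing g-values)**

*Let $w\ge6$. Let a possibly randomized method be correct on all safely explorable unit-cost state spaces with $h=0$ and admissible g-values that every action increases. On one such state space of width at most $w$, it needs more than $(w/6)^{1.32}$ trials with probability at least $1/2$.*

**Proof:** We use gadgets without BACK whose wirings share a topological order. Call such a gadget *$k$-narrow* if, under every wiring, it is covered by one path to KEY and $k$ paths to OUT. A single state with two actions, either of which may be the needle, is 1-narrow and resists one pass.

Given a $k$-narrow gadget that resists $F$ passes, take four copies $R,S,X_1,X_2$ and a new state $z$. Connect them as follows.

- The new entrance is IN of $R$.
- OUT of $R$ leads to $z$, which has one action to each of $X_1,X_2$.
- The needle of $R$ leads to $S$.
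- OUT of $S$ leads to $X_i$, where the wiring chooses $i$. Let $X_j$ be the other copy.
- OUT of $X_1$ and OUT of $X_2$ lead to the new OUT.
- The wiring chooses the needle of one of $S,X_1,X_2$ as the new needle. The other two copies are closed.

The order $R,z,S,X_1,X_2$ fits all wirings.

*Cover.* Send $k+1$ paths through the needle of $R$ and let them cover $S$. At least $k$ of them continue to $X_i$. Send $k+2$ more paths through $R$ to $z$, completing the cover of $R$. One of these continues to $X_i$, and $k+1$ continue to $X_j$. Both copies can now be covered, with the new needle used once. The new gadget is thus $(2k+2)$-narrow.

*Resistance.* Run the four adversaries, each for the first $F$ passes through its copy. The first $F$ passes through the new gadget avoid $S$. After them, choose $i$ so that at least $F/2$ of them entered $X_i$. Give the new needle to the last of $S,X_1,X_2$ to be entered for the $(F+1)$-st time.

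When the new needle is executed, there have therefore been at least $F/2$ early passes through $X_i$, at least $F+1$ passes through $S$, and at least $F+1$ passes through $X_j$. These three sets of passes are disjoint. The new gadget thus resists at least $5F/2$ passes.

After $\ell$ repetitions, we have a $(3\cdot2^\ell-2)$-narrow gadget that resists at least $(5/2)^\ell$ passes. Choose $\ell=\lfloor\log(w/3)\rfloor$. Its closed version is covered by at most $w$ paths, and
$$(5/2)^\ell\ge(w/6)^{\log(5/2)}\ge(w/6)^{1.32}.$$
Lemma 5(2) completes the proof. ■
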